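\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Prox-NAG-GS with Exponential Steps:\\
Beyond the Gradient Rate in Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

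\begin{document}
\maketitle

\begin{abstract}
Prox-NAG-GS is a semi-implicit method for minimizing $F=f+r$, where $f$ is convex and
$L$-smooth and $r$ is convex and proximable. Wiykiynyuy, Ekuri and Leplat proved that it
converges linearly when $f$ is strongly convex, the step parameter is constant, and the
curvature parameter satisfies $\hmu\ge L$. The resulting complexity is at best of order
$\kappa\log(1/\varepsilon)$, where $\kappa$ is the condition number, and recent lower bounds
for the heavy-ball method exclude a better order for all constant parameters. We show that the
same iteration is polynomially faster when its time steps are independent exponential random
variables. For every convex regularizer and in every dimension,
$O(\kappa^{7/10}\log(1/\varepsilon))$ iterations reduce the expected gap of the last iterate by
a factor $\varepsilon$. The theorem allows every $\hmu>0$, and it needs only quadratic growth of
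$F$. Its proof combines a three-point inequality averaged over the step length with a Lyapunov
function that contains the expected next value of $f$ and a subgradient residual. For separable
regularizers in fixed dimension, the exponent improves to $2/3$ up to a logarithmic factor, and
a quadratic example shows that $2/3$ cannot be lowered for this step distribution. In the convex
case, a staged version has rate $O(k^{-10/7})$.
\end{abstract}

\noindent\textbf{Keywords:} Composite optimization; proximal algorithms; semi-implicit methods;
random steps; Lyapunov analysis; heavy-ball method

\section{Introduction}

Regularized estimation and constrained learning lead to problems of the form
\begin{equation}\label{eq:problem}
    \min_{x\in\R^d}F(x):=f(x)+r(x),
\end{equation}
in which the loss $f$ is accessed through its gradient and the convex term $r$ through its
proximal operator. On a problem with condition number $\kappa$, the proximal-gradient method
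needs $O(\kappa\log(1/\varepsilon))$ iterations. Its accelerated variants need
$O(\sqrt\kappa\log(1/\varepsilon))$ iterations~\cite{Nesterov2013}.

Wiykiynyuy, Ekuri and Leplat~\cite{WEL} recently proposed Prox-NAG-GS, which extends the
Gauss-Seidel scheme NAG-GS~\cite{NAGGS,LuoChen} to~\eqref{eq:problem}. The method has a step
parameter $a_k\in(0,1)$ and a curvature parameter $\hmu$. Their main
result~\cite[Theorem~1]{WEL} assumes that $f$ and $F$ are strongly convex, with constants
$\mu_f$ and $\mu_F$, that $a_k$ is constant, and that $\hmu\ge L$. It gives a contraction factor
$\theta<1$, whose formula implies $1-\theta\le(\mu_f+\mu_F)/L$. The guarantee therefore has the
same order as that of the proximal-gradient method. They ask whether smaller values of $\hmu$ can
be covered, and whether accelerated rates can be reached.

A finer analysis of constant parameters cannot improve this order. When $r=0$, the
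constant-parameter iteration is the heavy-ball method, whose worst-case rate is never better than
$1-8/\kappa$~\cite{GTD,Hernanz}. However, the algorithm of~\cite{WEL} allows $a_k$ to vary. We use
this freedom and take $a_k=1-e^{-t_k}$, with independent exponential variables $t_k$. The update
rules stay the same, and each iteration still costs one gradient and one proximal step.

The paper makes four contributions.
\begin{enumerate}
\item[(i)] We prove linear convergence for every $\hmu>0$, assuming only that $F$ has quadratic
growth with constant $\mu_F$. For $\hmu=\mu_F$ and $\kappa=\max\{1,L/\mu_F\}$, we obtain
\[
    \E\,[F(x_k)-F^\star]\le C\bigl(1-c\,\kappa^{-7/10}\bigr)^k\,(F(x_0)-F^\star),
\]
with absolute constants $c,C>0$, for every convex $r$ and every dimension
(Theorem~\ref{thm:main}). A version that holds with high probability, for all $k$ at once, is
included.

\item[(ii)] For separable $r$, such as the $\ell_1$ penalty or a box constraint, the same theorem
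gives the complexity $O(d^{1/6}(\kappa\log(e\kappa))^{2/3}\log(1/\varepsilon))$.

\item[(iii)] Without quadratic growth, a staged version of the method has expected error
$O(k^{-10/7})$ (Theorem~\ref{thm:convex}). The guarantee in~\cite{WEL} is $O(1/k)$.

\item[(iv)] We show that no tuning of the exponential steps gives an exponent below $2/3$
(Proposition~\ref{prop:lower}). The exponent in (ii) is thus sharp for this method. For general
$r$, we do not close the gap between $2/3$ and $7/10$.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:algorithm} states the
assumptions and the algorithm. Section~\ref{sec:analysis} develops the one-step estimates and
proves the two convergence theorems. Section~\ref{sec:lower} contains the lower bound, and
Section~\ref{sec:conclusion} lists open questions.

\subsection{Related work}\label{sec:related}

\paragraph{Accelerated proximal methods and NAG-GS.}
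The optimal orders $\sqrt\kappa$ and $k^{-2}$ for~\eqref{eq:problem} are attained by the methods
of~\cite{BeckTeboulle,Nesterov2013}. Luo and Chen~\cite{LuoChen} studied the Gauss-Seidel
discretization behind NAG-GS. They showed that it accelerates on quadratics, and they obtained
acceleration on general functions by adding a gradient step. Wei and Chen~\cite{WeiChen} obtain it
by over-relaxing the gradient. Our results concern the scheme without such corrections, and they
do not reach the optimal orders. To our knowledge, \cite{WEL} is the only earlier analysis of this
scheme with a nonsmooth term. We take from it the idea of placing both $\norm{x_k-x^\star}^2$ and
$\norm{v_k-x^\star}^2$ in the Lyapunov function.

\paragraph{The heavy-ball method with constant parameters.}
Ghadimi, Feyzmahdavian and Johansson~\cite{GFJ} proved global convergence of Polyak's
method~\cite{Polyak} on an explicit parameter region. Goujaud, Taylor and Dieuleveut~\cite{GTD}
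showed that no constant tuning accelerates. Pasechnyuk-Vilensky and Tak\'a\v{c}~\cite{PVT}
characterized the tunings that converge linearly, uniformly in the dimension, and
Hernanz~\cite{Hernanz} found the best worst-case rate, $1-(8+o(1))/\kappa$.

\paragraph{Acceleration by parameter schedules.}
Silver stepsizes~\cite{AP} accelerate gradient descent, and Bok and Altschuler~\cite{BA} extended
them to the proximal-gradient method. Their rate $O(k^{-\log_2(1+\sqrt2)})$ corresponds to the
exponent $0.786\ldots$ of $\kappa$. The work closest to ours is that of He and Zhang~\cite{HZ},
who construct randomized heavy-ball schedules with rate $O(k^{-3/2})$ on smooth convex functions.
With restarts this gives the exponent $2/3$, so for $r=0$ that exponent is due to them. Their
analysis has no proximal term. Moreover, they weight each gradient by the length of a sampling
interval, which differs from the time elapsed since the previous evaluation. In Prox-NAG-GS one
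number plays both roles. Our main task is to control the subgradients of $r$, which can jump
between iterations and are not bounded by the objective gap.

\paragraph{Exponential time steps and proof tools.}
Exponential waiting times appear in the continuized Nesterov method~\cite{Even}, which also
applies a gradient step to the $x$-variable, and in randomized Hamiltonian descent~\cite{FW}.
Zhang and Cutkosky~\cite{ZC} used exponential step lengths to express an expected increment of the
objective through the gradient at the new point. We combine this identity with the derivative of
the proximal value function with respect to the step, a device from De Giorgi's variational
interpolation~\cite[Chapter~3]{AGS}. The correction in Section~\ref{sec:absorb} follows the
general principle of perturbed Lyapunov functions~\cite{Kushner}. The passage to the convex case
is the reduction of Allen-Zhu and Hazan~\cite{AZH}.

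\section{Composite problem and Prox-NAG-GS}\label{sec:algorithm}

\subsection{Problem class}

We write $\prox_{\lambda r}(z)=\argmin_y\{r(y)+\norm{y-z}^2/(2\lambda)\}$. The minimum of $F$ is
$F^\star$, and the set of minimizers is $X^\star$.

\begin{assumption}[Convex composite setting]\label{ass:convex}
The gradient of the convex function $f:\R^d\to\R$ is $L$-Lipschitz, the function
$r:\R^d\to\R\cup\{+\infty\}$ is closed, proper and convex, and $X^\star\neq\emptyset$.
\end{assumption}

\begin{assumption}[Quadratic growth]\label{ass:growth}
In addition to Assumption~\ref{ass:convex}, there is $\mu_F>0$ such that
$F(x)-F^\star\ge\frac{\mu_F}{2}\dist(x,X^\star)^2$ for all $x$.
\end{assumption}

The hypotheses of~\cite[Theorem~1]{WEL} imply Assumption~\ref{ass:growth}. It also holds when only
$r$ is strongly convex, and it allows several minimizers. We call $r$ \emph{separable} if it is a
sum of functions of the individual coordinates.

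\subsection{From constant steps to random steps}

We use the damping $\gamma_0=\hmu$ in~\cite[Algorithm~1]{WEL}, as does the analysis in that paper.
The iteration starts from $v_0=x_0$ and reads
\begin{equation}\label{eq:iteration}
\begin{aligned}
    x_{k+1}&=(1-a_k)x_k+a_kv_k,\\
    z_{k+1}&=(1-a_k)v_k+a_kx_{k+1},\\
    v_{k+1}&=\prox_{\frac{a_k}{\hmu}r}\Bigl(z_{k+1}-\frac{a_k}{\hmu}\nabla f(x_{k+1})\Bigr),
\end{aligned}
\end{equation}
where $a_k=\alpha_k/(1+\alpha_k)$ and the $\alpha_k>0$ are free. If $r=0$ and $a_k\equiv a$,
eliminating $v_k$ gives
\[
    x_{k+2}=x_{k+1}+(1-a)^2(x_{k+1}-x_k)-\frac{a^2}{\hmu}\nabla f(x_{k+1}),\qquad x_1=x_0.
\]
This is the heavy-ball method started at rest. For $d\ge3$ and every constant tuning, its
worst-case asymptotic rate for $\norm{x_k-x^\star}$ over $L$-smooth, $\mu$-strongly convex
functions is at least $1-8\mu/L$~\cite[Corollary~2]{Hernanz}. A better order in $\kappa$ therefore
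requires varying steps. This fact is not used in our proofs.

The substitution $a_k=1-e^{-t_k}$ turns the first line of~\eqref{eq:iteration} into the exact flow
of $\dot x=v_k-x$ over a time $t_k$. We draw these times from the exponential distribution.

\subsection{The algorithm}

Algorithm~\ref{alg} is the method of~\cite{WEL} with $\alpha_k=e^{t_k}-1$. The gradients are
exact, and all steps can be drawn before the run. The first step is deterministic, which
simplifies the initialization of the analysis.

\begin{algorithm}[ht]
\caption{Prox-NAG-GS with exponential steps}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\dom r$, $v_0=x_0$, curvature parameter $\hmu>0$, mean step $\tau>0$
\State set $t_0=\tau$, and let $t_1,t_2,\ldots$ be independent exponential variables of mean $\tau$
\For{$k=0,1,2,\ldots$}
    \State $a_k\gets1-e^{-t_k}$
    \State compute $x_{k+1}$, $z_{k+1}$ and $v_{k+1}$ from~\eqref{eq:iteration}
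\EndFor
\end{algorithmic}
\end{algorithm}

Put $\ell:=\max\{1,L/\hmu\}$. We will require $\tau\le c_1\bar\tau$, where $c_1$ is an absolute
constant and $\bar\tau$ is given by any line of the following list that applies to $r$:
\begin{equation}\label{eq:taubar}
    \bar\tau:=
    \begin{cases}
        \ell^{-7/10}&\text{(G): general } r,\\
        d^{-1/6}\bigl(\ell\log(e\ell)\bigr)^{-2/3}&\text{(S): separable } r,\\
        \ell^{-2/3}&\text{(Z): } r=0.
    \end{cases}
\end{equation}

\section{Convergence analysis}\label{sec:analysis}

The relevant small parameter is
\[
    h:=\tau\sqrt\ell .
\]
One iteration dissipates a fraction of order $\tau$ of the energy. A direct estimate of the
discretization error gives a fraction of order $h^2$, which forces $\tau=O(1/\ell)$. We show that
exponential steps cancel the terms of order $h^2$ in expectation, for every $r$. We then cancel
the terms of order $h^3$, up to an error proportional to the change of a subgradient residual.
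Monotonicity of $\partial r$ controls this change, and the final error has order $h^{7/2}$. The
condition $h^{7/2}=O(\tau)$ is the source of the exponent $7/10$.

Throughout the section, Assumption~\ref{ass:convex} holds and $h\le1/4$. In particular,
$\tau\le h\le1/4$. The letter $C$ denotes an absolute constant that may change from line to line,
and $A\lesssim B$ means $A\le CB$. These constants do not depend on $f,r,d,\hmu,\tau$ or $k$.

\subsection{Exponential-step regime}

We first normalize the problem. Fix $\bar x\in X^\star$ and replace $f$ and $r$ by
\[
    \frac{f-f(\bar x)-\ip{\nabla f(\bar x)}{\cdot-\bar x}}{\hmu}
    \qquad\text{and}\qquad
    \frac{r-r(\bar x)+\ip{\nabla f(\bar x)}{\cdot-\bar x}}{\hmu}.
\]
With the curvature parameter set to $1$, the iterates are unchanged. Both new functions are
nonnegative, because $f$ is convex and $-\nabla f(\bar x)\in\partial r(\bar x)$. Their sum is
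$(F-F^\star)/\hmu$, so both vanish on all of $X^\star$. Cases (S) and (Z) are preserved. Until the
statement of Theorem~\ref{thm:main}, the letters $f,r,F$ denote the normalized functions. Then $f$
is convex and $\ell$-smooth, and
\[
    f,r\ge0,\qquad f=r=0\ \text{ on }X^\star,\qquad \norm{\nabla f}^2\le2\ell f .
\]
Below, $x^\star$ is an arbitrary point of $X^\star$.

A \emph{state} is a triple $(x,v,s)$ with $x,v\in\dom r$ and $s\in\partial r(v)$. We attach to it
\[
    u:=v-x,\qquad p:=\nabla f(x)+u+s,
\]
\[
    K:=f(x)+\norm u^2,\qquad P:=\frac{\norm p^2}{\ell},\qquad S:=K+P,\qquad D:=S+r(x)+r(v).
\]
We call $p$ the \emph{residual}. A step of length $t>0$ is described by
\begin{gather*}
    a(t):=1-e^{-t},\qquad x(t):=v-e^{-t}u,\qquad g(t):=\nabla f(x(t)),\qquad
    G(t):=g(t)+e^{-t}u,\\
    v(t):=\prox_{a(t)r}\bigl(v-a(t)G(t)\bigr),\qquad
    p(t):=\frac{v-v(t)}{a(t)},\qquad s(t):=p(t)-G(t).
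\end{gather*}
This agrees with~\eqref{eq:iteration}, since the intermediate point is $z=v-a(t)e^{-t}u$. The
optimality condition of the proximal step gives $s(t)\in\partial r(v(t))$. Hence
$(x(t),v(t),s(t))$ is again a state, and Algorithm~\ref{alg} produces a state $(x_k,v_k,s_k)$ for
every $k\ge1$. We mark quantities of the new state by a superscript $+$, and we abbreviate $a(t)$
to $a$. The definitions give $p=G(0)+s$ and
\begin{equation}\label{eq:new}
    u^+=e^{-t}u-a\,p(t),\qquad p^+=e^{-t}p(t).
\end{equation}

Write $\xi:=t/\tau$. We have $0\le a\le t$ and $t-a\le t^2/2$. Smoothness of $f$, the bound
$\norm{g(0)}^2\le2\ell K$ and the relation $\ell t=h\xi\sqrt\ell$ give
\begin{equation}\label{eq:basic}
\begin{gathered}
    \norm{g(t)-g(t')}\le\ell\,|t-t'|\norm u,\qquad
    \norm{G(t)-G(0)}\le2\ell t\norm u,\\
    \norm{g(t)}+\norm{G(t)}\lesssim(1+\xi)\sqrt{\ell K}.
\end{gathered}
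\end{equation}

In the one-step estimates the current state is fixed. Inside an expectation, $t$ and $t'$ are
independent exponential variables of mean $\tau$, and $\E'$ integrates over $t'$ only. All moments
of $\xi$ are then absolute constants. We let $T_n$ be the sum of the first $n$ terms of an
independent sequence of such variables, with $T_0=0$. Derivatives in $t$ are understood almost
everywhere.

\begin{lemma}[Exponential identities]\label{lem:exp}
If $\chi$ is locally Lipschitz on $[0,\infty)$ and $\chi'$ has polynomial growth, then
\begin{equation}\label{eq:stein}
    \E\chi(T_{n+1})-\E\chi(T_n)=\tau\,\E\chi'(T_{n+1}),\qquad n\ge0 .
\end{equation}
If $\chi$ is measurable with polynomial growth, then
\begin{equation}\label{eq:bias}
    \E[t\chi(t)]=\tau\E\chi(T_2),\quad
    \E[t^2\chi(t)]=2\tau^2\E\chi(T_3),\quad
    \E[tt'\chi(t+t')]=\tau^2\E\chi(T_4).
\end{equation}
\end{lemma}

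\begin{proof}
For $n=0$, \eqref{eq:stein} is an integration by parts. For general $n$, condition on $T_n$ and
apply this case to $\chi(T_n+\cdot)$. The first two identities in~\eqref{eq:bias} hold because
$T_{j+1}$ has density $t^je^{-t/\tau}/(j!\,\tau^{j+1})$. The third follows by applying the first
to $t$ and then to $t'$.
\end{proof}

\subsection{Proximal identities}

We start with estimates that hold for each value of the step.

\begin{lemma}[Pathwise estimates]\label{lem:path}
For every $t>0$,
\begin{gather}
    r(v(t))+\frac a2\norm{p(t)}^2\le r(v)+\frac a2\norm{G(t)}^2,\label{eq:descent}\\
    \ip{p(t)-p}{p(t)}\le\ip{G(t)-G(0)}{p(t)},\label{eq:mono}\\
    \norm{p(t)}\lesssim(1+\xi)\sqrt{\ell S}.\label{eq:pt}
\end{gather}
Inequality~\eqref{eq:descent} needs only $v\in\dom r$, and not the existence of $s$.
\end{lemma}

\begin{proof}
Since $s(t)\in\partial r(v(t))$ and $v-v(t)=a\,p(t)$,
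\[
    r(v)-r(v(t))\ge a\ip{p(t)-G(t)}{p(t)}\ge\frac a2\norm{p(t)}^2-\frac a2\norm{G(t)}^2 .
\]
This is~\eqref{eq:descent}. Monotonicity of $\partial r$ gives $\ip{s(t)-s}{p(t)}\le0$. As
$s(t)-s=p(t)-p-(G(t)-G(0))$, we obtain~\eqref{eq:mono}. It implies
$\norm{p(t)}\le\norm p+\norm{G(t)-G(0)}$, and~\eqref{eq:pt} follows from~\eqref{eq:basic}.
\end{proof}

The next lemma averages the three-point inequality over the step. Its right-hand side is linear in
$p(t)$, which is what makes a cancellation possible for an arbitrary regularizer.

\begin{lemma}[Averaged three-point inequality]\label{lem:three}
We have
\begin{align*}
    \tfrac12\E\norm{v^+-x^\star}^2-\tfrac12\norm{v-x^\star}^2
    \le{}&-\E\bigl[a\ip{G(t)}{v-x^\star}\bigr]
    +\tau\,\E\bigl[a\ip{(aG)'(t)}{p(t)}\bigr]\\
    &-\tau\,\E\bigl[e^{-t}r(v^+)\bigr].
\end{align*}
\end{lemma}

\begin{proof}
Let $B(t):=a(t)G(t)$. This function is Lipschitz on $[0,\infty)$, since $a$ and $G$ are bounded
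and Lipschitz. Define
\[
    \Phi(t):=\min_{y\in\dom r}\Bigl\{\ip{B(t)}{y-v}+a(t)r(y)+\tfrac12\norm{y-v}^2\Bigr\}.
\]
The minimizer is $v(t)$, where $v(0):=v$, and $\Phi(0)=0$. The minimized function is $1$-strongly
convex. Evaluating it at $x^\star$, where $r$ vanishes, we get
\begin{equation}\label{eq:three}
    \tfrac12\norm{v(t)-x^\star}^2\le\tfrac12\norm{v-x^\star}^2-\ip{B(t)}{v-x^\star}-\Phi(t).
\end{equation}
For $t,t'\ge0$, using $v(t)$ as a competitor at time $t'$ gives
\[
    \Phi(t')-\Phi(t)\le\ip{B(t')-B(t)}{v(t)-v}+\bigl(a(t')-a(t)\bigr)r(v(t)).
\]
By~\eqref{eq:descent}, both $v(t)$ and $r(v(t))$ are bounded uniformly in $t$. Exchanging $t$ and
$t'$ therefore shows that $\Phi$ is Lipschitz. At a point $t>0$ where $\Phi$ and $B$ are
differentiable, we let $t'\to t$ from both sides and find
\[
    \Phi'(t)=-a\ip{B'(t)}{p(t)}+e^{-t}r(v(t)).
\]
By~\eqref{eq:stein}, $\E\Phi(t)=\tau\E\Phi'(t)$. Taking expectations in~\eqref{eq:three} ends the
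proof.
\end{proof}

\subsection{Geometric identities}

We measure the smooth part by its expected value at the next iterate:
\[
    W(x,v):=\E f\bigl(e^{-t}x+(1-e^{-t})v\bigr)=\E\varphi(t),\qquad\varphi(t):=f(x(t)).
\]
Since $\varphi'(t)=e^{-t}\ip{g(t)}u$, the bounds~\eqref{eq:basic} give
\begin{equation}\label{eq:phi}
    |\varphi'(t)|\lesssim(1+\xi)\sqrt\ell\,K,\qquad
    |\varphi(t)-f(x)|\lesssim(1+\xi)^2hK,\qquad
    |W-f(x)|\lesssim hK .
\end{equation}

\begin{lemma}[Recursion for $W$]\label{lem:W}
We have
\[
    \E W^+-W\le\E[t\varphi'(t)]-\E\bigl[a(t)a(t')\ip{g(t+t')}{p(t)}\bigr]+Ch^4S .
\]
\end{lemma}

\begin{proof}
The definitions give
\[
    e^{-t'}x(t)+a(t')v(t)=x(t+t')-a(t)a(t')p(t).
\]
By smoothness of $f$ at $x(t+t')$,
\[
    \E W^+\le\E\varphi(T_2)-\E\bigl[a(t)a(t')\ip{g(t+t')}{p(t)}\bigr]
    +\frac\ell2\,\E\bigl[(tt')^2\norm{p(t)}^2\bigr].
\]
By~\eqref{eq:pt}, the last term is at most $C\tau^4\ell^2S=Ch^4S$. By Lemma~\ref{lem:exp},
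$\E\varphi(T_2)-W=\tau\E\varphi'(T_2)=\E[t\varphi'(t)]$.
\end{proof}

\begin{lemma}[Recursion for the distance of $x$]\label{lem:x}
We have
\[
    \frac{\E\norm{x^+-x^\star}^2-\norm{x-x^\star}^2}{2(1+2\tau)}
    =\E[ae^{-t}]\ip u{v-x^\star}-\frac{\tau}{(1+2\tau)^2}\norm u^2 .
\]
\end{lemma}

\begin{proof}
From $\E e^{-jt}=1/(1+j\tau)$ we obtain
\[
    \beta:=\E[ae^{-t}]=\frac{\tau}{(1+\tau)(1+2\tau)},\qquad
    \E a=(1+2\tau)\beta,\qquad \E a^2=2\tau\beta .
\]
Since $x^+=x+au$, the left-hand side equals
$\beta\ip u{x-x^\star}+\frac{\tau\beta}{1+2\tau}\norm u^2$. It remains to substitute $x=v-u$.
\end{proof}

\subsection{A one-step inequality}

Our first Lyapunov candidate is
\[
    H:=W(x,v)+\frac12\norm{v-x^\star}^2+\frac{\norm{x-x^\star}^2}{2(1+2\tau)}
    +\frac12r(x)+\tau r(v).
\]
Its expected change involves the \emph{mismatch}
\[
    w(t):=\tau\,(tg)'(t)-\E'\bigl[t'g(t+t')\bigr]
    =\tau t\,g'(t)-\E'\bigl[t'\bigl(g(t+t')-g(t)\bigr)\bigr].
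\]
The second expression depends only on the variation of $g$. By~\eqref{eq:basic},
\begin{equation}\label{eq:w}
    \norm{w(t)}\le(2+\xi)h^2\norm u .
\end{equation}

\begin{proposition}[One-step inequality]\label{prop:one}
We have
\[
    \E H^+-H\le-\frac\tau4\bigl(K+r(x)+r(v)\bigr)+\E\ip{t\,w(t)}{p(t)}+C(\tau h+h^4)S .
\]
\end{proposition}

\begin{proof}
Write $v-x^\star=x(t)-x^\star+e^{-t}u$. Convexity gives $\ip{g(t)}{x(t)-x^\star}\ge\varphi(t)$,
and hence
\[
    \ip{G(t)}{v-x^\star}\ge\varphi(t)+\varphi'(t)+e^{-t}\ip u{v-x^\star}.
\]
We insert this in Lemma~\ref{lem:three} and add Lemmas~\ref{lem:W} and~\ref{lem:x}. The terms in
$\ip u{v-x^\star}$ cancel. Using also $r(x^+)\le(1-a)r(x)+ar(v)$, we obtain
\[
    \E H^+-H\le I_1+I_2+I_3+Ch^4S,
\]
where
\begin{align*}
    I_1&:=-\E[a\varphi(t)]+\E[(t-a)\varphi'(t)]-\frac{\tau}{(1+2\tau)^2}\norm u^2,\\
    I_2&:=\tau\,\E[a\,r(v^+)]-\tau r(v)+\frac{\E a}{2}\bigl(r(v)-r(x)\bigr),\\
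    I_3&:=\E\ip{a\,\widetilde w(t)}{p(t)},\qquad
    \widetilde w(t):=\tau\,(aG)'(t)-\E'\bigl[a(t')g(t+t')\bigr].
\end{align*}

Since $\tau\le1/4$, we have $\E a=\tau/(1+\tau)\in[4\tau/5,\tau]$ and $(1+2\tau)^{-2}\ge1/4$.
Together with~\eqref{eq:phi} and $t-a\le t^2/2$, this gives
\[
    I_1\le-\frac\tau4K+C\tau hK .
\]
By~\eqref{eq:descent} and~\eqref{eq:basic}, $\E[a\,r(v^+)]\le\tau r(v)+Ch^2K$. Therefore
\[
    I_2\le\Bigl(\tau^2-\frac\tau2\Bigr)r(v)-\frac{2\tau}5r(x)+C\tau h^2K
    \le-\frac\tau4\bigl(r(x)+r(v)\bigr)+C\tau hK .
\]
For $I_3$, we compare $\widetilde w$ with $w$:
\[
    \widetilde w(t)-w(t)=\tau\bigl((a-t)g\bigr)'(t)+\tau\,(ae^{-t})'u
    +\E'\bigl[(t'-a(t'))g(t+t')\bigr].
\]
The three terms have norms at most $\tau t\norm{g(t)}+\tau t^2\ell\norm u$, $\tau\norm u$ and
$C\tau^2(1+\xi)\sqrt{\ell K}$, respectively. Since $\tau\sqrt\ell\le1$, each of these is at most
$C\tau(1+\xi)^2\sqrt K$. With~\eqref{eq:w}, we deduce
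\[
    \norm{a\widetilde w-tw}\le t\norm{\widetilde w-w}+\frac{t^2}2\norm w
    \lesssim\tau^2(1+\xi)^3\sqrt K .
\]
By~\eqref{eq:pt}, $I_3\le\E\ip{t\,w(t)}{p(t)}+C\tau hS$. Adding the three bounds proves the claim.
\end{proof}

\subsection{Why the first Lyapunov candidate is not enough}

Two obstacles remain. First, the error in Proposition~\ref{prop:one} contains $P$, whereas the
dissipated quantity does not. When $r=0$ one has $P\lesssim K$, but a subgradient of a general $r$
admits no such bound. Second, \eqref{eq:pt} and~\eqref{eq:w} bound the mismatch term only by
$Ch^3S$, which would restrict us to $\tau=O(\ell^{-3/4})$.

We address both by adding terms in the residual $p$. The vector $\E[t\,w(t)]$ turns out to be a
second difference, so a term linear in $p$ removes the mismatch up to an error in $p(t)-p$. A term
quadratic in $p$ then pays for that error.

\subsection{Absorbing the mismatch term}\label{sec:absorb}

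Define the correction
\[
    \psi(x,v):=\tau^2\,\E\bigl[g(T_3)-g(T_2)\bigr].
\]
Recall that $g(T)=\nabla f(e^{-T}x+a(T)v)$, that $a(T)\le T$ and that $\E T_n=n\tau$. Smoothness
of $f$ gives, for all $x,v,\tilde v$,
\begin{equation}\label{eq:psi}
    \norm{\psi(x,v)}\le\tau h^2\norm{v-x},\qquad
    \norm{\psi(x,v)-\psi(x,\tilde v)}\le5\tau h^2\norm{v-\tilde v}.
\end{equation}
The change of the residual enters through the two quantities
\[
    M:=\tau h^2\norm u\,\E\bigl[(1+\xi)^2\norm{p(t)-p}\bigr],\qquad
    \Delta:=\frac1\ell\,\E\norm{p(t)-p}^2 .
\]

\begin{lemma}[Cancellation of the mismatch]\label{lem:cancel}
We have
\[
    \E\ip{t\,w(t)}{p(t)}+\E\ip{\psi^+}{p^+}-\ip\psi p\le M+Ch^4S .
\]
\end{lemma}

\begin{proof}
Let $\bar g_n:=\E g(T_n)$. Identity~\eqref{eq:stein}, applied to $t\mapsto t^2g(t)$ with $n=0$,
gives $\tau\E[t\,(tg)'(t)]=\E[t^2g(t)]-\tau\E[tg(t)]$. By~\eqref{eq:bias},
\[
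    \E[t\,w(t)]=\tau^2(2\bar g_3-\bar g_2-\bar g_4).
\]
The curve associated with the pair $(x(t),v)$ is $t'\mapsto x(t+t')$. Hence
$\E\psi(x(t),v)=\tau^2(\bar g_4-\bar g_3)$, and therefore
\[
    \E\bigl[t\,w(t)+\psi(x(t),v)\bigr]=\tau^2(\bar g_3-\bar g_2)=\psi(x,v).
\]
By this identity and~\eqref{eq:new}, the left-hand side of the lemma equals
\[
    \E\ip{t\,w(t)+\psi(x(t),v)}{p(t)-p}
    +\E\ip{e^{-t}\psi(x(t),v(t))-\psi(x(t),v)}{p(t)} .
\]
From~\eqref{eq:w} and~\eqref{eq:psi} we get
$\norm{t\,w(t)+\psi(x(t),v)}\le(1+\xi)^2\tau h^2\norm u$, so the first term is at most $M$. Again
by~\eqref{eq:psi},
\[
    \norm{e^{-t}\psi(x(t),v(t))-\psi(x(t),v)}\le\tau h^2t\bigl(5\norm{p(t)}+\norm u\bigr).
\]
By~\eqref{eq:pt}, the second term is at most $C\tau^2h^2\ell S=Ch^4S$.
\end{proof}

\begin{lemma}[Control of the residual]\label{lem:res}
There is an absolute constant $C_0\ge1$ such that
\begin{gather}
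    \E P^+-P\le-\Delta+ChS,\label{eq:res1}\\
    \frac{16}\ell\bigl(\E r(v^+)-r(v)\bigr)\le-\tau P+C_0\tau(\Delta+K).\label{eq:res2}
\end{gather}
\end{lemma}

\begin{proof}
By~\eqref{eq:mono}, \eqref{eq:basic} and~\eqref{eq:pt},
\[
    \norm{p(t)}^2-\norm p^2+\norm{p(t)-p}^2
    \le2\norm{G(t)-G(0)}\norm{p(t)}\lesssim(1+\xi)^2\ell hS .
\]
Since $\norm{p^+}\le\norm{p(t)}$, this proves~\eqref{eq:res1}.

The event $\{t\ge\tau\}$ has probability $1/e\ge1/3$, and $a\ge3\tau/4$ on it. Integrating the
inequality $\norm p^2\le2\norm{p(t)-p}^2+2\norm{p(t)}^2$ over this event yields
\[
    \tau\norm p^2\le6\tau\ell\Delta+8\,\E\bigl[a\norm{p(t)}^2\bigr].
\]
By~\eqref{eq:descent} and~\eqref{eq:basic},
$\E[a\norm{p(t)}^2]\le2(r(v)-\E r(v^+))+C\tau\ell K$. Dividing by $\ell$ gives~\eqref{eq:res2}.
\end{proof}

We now bound $M$. This is the step at which the three cases of~\eqref{eq:taubar} differ. Put
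$\Lambda:=\log^2(e\ell)$ in case (S) and $\Lambda:=0$ otherwise, and define
\[
    \eta:=\begin{cases}\tau+h^{5/2}&\text{in case (G)},\\
                        \tau+h^3&\text{in cases (S) and (Z)},\end{cases}
    \qquad\quad
    N:=\Lambda\tau h^2\norm u\norm p_1 .
\]
In every case $\tau+h^3\le\eta\le\tau+h^2$.

\begin{lemma}[Absorption of the remainder]\label{lem:M}
In each of the three cases,
\[
    M+\E N^+-N\le\frac\eta2\Delta+C\bigl(\eta h+\Lambda\sqrt d\,h^4\bigr)S .
\]
\end{lemma}

\begin{proof}
\emph{Case (G).} Here $N=0$. Since $\E(1+\xi)^4=65$, the inequalities of Cauchy-Schwarz and Young
give
\[
    M\le\sqrt{65}\,h^3\norm u\sqrt\Delta\le\frac\eta2\Delta+\frac{65h^6}{2\eta}\norm u^2 .
\]
Moreover, $h^6/\eta\le h^{7/2}\le\eta h$.

\emph{Case (Z).} Here $N=0$ and $p(t)-p=G(t)-G(0)$. By~\eqref{eq:basic},
$M\lesssim\tau^2h^2\ell\norm u^2\le h^4S\le\eta hS$.

\emph{Case (S).} The subdifferential of a separable function is monotone in each coordinate, so
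\eqref{eq:mono} holds coordinatewise. Thus each coordinate of $p(t)$ lies between $0$ and the
corresponding coordinate of $q:=p+G(t)-G(0)$. It follows that
$\norm{p(t)}_1+\norm{q-p(t)}_1=\norm q_1$, and hence
\[
    \norm{p(t)}_1+\norm{p(t)-p}_1\le\norm p_1+2\norm{G(t)-G(0)}_1 .
\]
By~\eqref{eq:new}, $\norm{u^+}\le\norm u+t\norm{p(t)}$ and $\norm{p^+}_1\le\norm{p(t)}_1$. Using
$\norm\cdot\le\norm\cdot_1\le\sqrt d\norm\cdot$, we obtain
\[
    \norm{u^+}\norm{p^+}_1-\norm u\norm p_1
    \le-\norm u\norm{p(t)-p}+\sqrt d\,\bigl(2\norm u\norm{G(t)-G(0)}+t\norm{p(t)}^2\bigr).
\]
The last bracket has expectation at most $C\tau\ell S$. Therefore
\[
    \E N^+-N\le-\Lambda\tau h^2\norm u\,\E\norm{p(t)-p}+C\Lambda\sqrt d\,h^4S .
\]
On the event $\{\xi\le\log\ell\}$ we have $(1+\xi)^2\le\Lambda$. The indicator of its complement
is at most $e^{\xi/2}/\sqrt\ell$. With~\eqref{eq:pt}, this gives
\[
    M\le\Lambda\tau h^2\norm u\,\E\norm{p(t)-p}+C\tau h^2S\,\E\bigl[(1+\xi)^3e^{\xi/2}\bigr].
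\]
The last expectation is a finite absolute constant, and $\tau h^2\le\eta h$. Adding the last two
displays completes the proof.
\end{proof}

\subsection{Quadratic growth: augmented Lyapunov function}

Let $\omega:=1/(8C_0)$, with $C_0$ from Lemma~\ref{lem:res}. The augmented Lyapunov function is
\begin{equation}\label{eq:lyap}
    \cL:=H+\ip\psi p+\eta P+\frac{16\omega}{\ell}\,r(v)+N .
\end{equation}

\begin{lemma}[Lyapunov decrease]\label{lem:lyap}
There is an absolute constant $c_1\in(0,1/4]$ such that, if $\tau\le c_1\bar\tau$, then for every
state and every $x^\star\in X^\star$,
\begin{gather}
    \E\cL^+\le\cL-\frac{\omega\tau}2D,\label{eq:decrease}\\
    F(x)+\frac{F(v)}\ell+\norm{x-x^\star}^2+\norm{v-x^\star}^2
    \ \lesssim\ \cL\ \lesssim\ D+\norm{x-x^\star}^2 .\label{eq:compare}
\end{gather}
Moreover, the value of $\cL$ at the state $(x_1,v_1,s_1)$ satisfies
\begin{equation}\label{eq:init}
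    \cL_1\lesssim F(x_0)+\norm{x_0-x^\star}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $c_1\le1/4$ and $\tau\le c_1\bar\tau$. Since $\bar\tau\le\ell^{-2/3}$, we have $h\le c_1$, so
all previous estimates apply, with constants independent of $c_1$. In case (G),
$h^{7/2}/\tau=\tau^{5/2}\ell^{7/4}\le c_1$. In all cases $h^4/\tau=\tau^3\ell^2\le c_1$, and in
case (S) also $\Lambda\sqrt d\,\tau^3\ell^2\le c_1$. Consequently,
\begin{equation}\label{eq:small}
    \eta h+\Lambda\sqrt d\,h^4\le3c_1\tau,\qquad \Lambda\sqrt d\,h^3\le1 .
\end{equation}

We add Proposition~\ref{prop:one}, Lemmas~\ref{lem:cancel} and~\ref{lem:M}, $\eta$
times~\eqref{eq:res1}, and $\omega$ times~\eqref{eq:res2}. Since $\tau h+h^4\le\eta h$, the result
is
\[
    \E\cL^+-\cL\le-\frac\tau8K-\frac\tau4\bigl(r(x)+r(v)\bigr)-\omega\tau P
    -\Bigl(\frac\eta2-\frac\tau8\Bigr)\Delta+C\bigl(\eta h+\Lambda\sqrt d\,h^4\bigr)S .
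\]
We have $\eta\ge\tau$, $\omega\le1/8$ and $S\le D$. By~\eqref{eq:small}, the right-hand side is at
most $-(\omega-3Cc_1)\tau D$. This proves~\eqref{eq:decrease} for small enough $c_1$.

By~\eqref{eq:phi}, \eqref{eq:psi} and~\eqref{eq:small},
\[
    |W-f(x)|\le ChK,\qquad
    |\ip\psi p|\le\frac{h^3}2\bigl(\norm u^2+P\bigr),\qquad
    0\le N\le\Lambda\sqrt d\,h^3S\le S .
\]
The upper bound in~\eqref{eq:compare} follows, because $\norm{v-x^\star}\le\norm{x-x^\star}+\norm u$.
For the lower bound, we use $\eta\ge h^3$ and
$\norm u^2\le2\norm{x-x^\star}^2+2\norm{v-x^\star}^2$ to get
\[
    \cL\ge(1-Ch)f(x)+\frac{r(x)}2+\frac{16\omega}\ell r(v)
    +\Bigl(\frac13-Ch\Bigr)\bigl(\norm{x-x^\star}^2+\norm{v-x^\star}^2\bigr).
\]
We decrease $c_1$ so that $Ch\le1/6$, and we note that $f(v)\le\frac\ell2\norm{v-x^\star}^2$. This
proves~\eqref{eq:compare}.

In the first iteration, $u=0$, $t=\tau$ and $a\in[\tau/2,\tau]$. Thus $x_1=x_0$ and
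$G(\tau)=\nabla f(x_0)$, and~\eqref{eq:descent} gives
\[
    r(v_1)+\frac a2\norm{p(\tau)}^2\le Q:=(1+\tau\ell)F(x_0).
\]
By~\eqref{eq:new}, $u_1=-a\,p(\tau)$ and $\norm{p_1}\le\norm{p(\tau)}$. Hence
\[
    r(v_1)\le Q,\qquad\norm{u_1}^2\le2\tau Q,\qquad\norm{u_1}\norm{p_1}\le2Q,\qquad
    P_1\le\frac{4Q}{\tau\ell}.
\]
Inserting these bounds in~\eqref{eq:lyap}, we find
\[
    \cL_1\lesssim F(x_0)+\norm{x_0-x^\star}^2
    +\Bigl(\tau+\frac1\ell+\frac{\eta}{\tau\ell}+\Lambda\sqrt d\,\tau h^2\Bigr)Q .
\]
Now $\eta/(\tau\ell)\le1/\ell+\tau$, and $(\tau+1/\ell)(1+\tau\ell)=2\tau+h^2+1/\ell\le2$. Also
$\Lambda\sqrt d\,\tau h^2(1+\tau\ell)=\Lambda\sqrt d\,(\tau h^2+h^4)\le2$ by~\eqref{eq:small}.
This proves~\eqref{eq:init}.
\end{proof}

We return to the original functions and state the main result.

\begin{theorem}[Linear convergence]\label{thm:main}
There are absolute constants $c_1,c_2,C>0$ with the following property. Suppose that
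Assumption~\ref{ass:growth} holds. Let $\hmu>0$ be arbitrary, let $\ell=\max\{1,L/\hmu\}$, and run
Algorithm~\ref{alg} with $0<\tau\le c_1\bar\tau$, where $\bar\tau$ is given by~\eqref{eq:taubar}.
Define
\[
    \theta:=1-c_2\,\tau\min\Bigl\{1,\frac{\mu_F}{\hmu}\Bigr\},\qquad
    \mathcal I:=F(x_0)-F^\star+\hmu\dist(x_0,X^\star)^2,
\]
\[
    \mathcal E_k:=F(x_k)-F^\star+\frac{F(v_k)-F^\star}{\ell}
    +\hmu\dist(x_k,X^\star)^2+\hmu\dist(v_k,X^\star)^2 .
\]
Then
\[
    \E\,\mathcal E_k\le C\theta^k\,\mathcal I,\qquad\forall k\ge1 .
\]
For every $\delta\in(0,1)$, with probability at least $1-\delta$, the inequality
$\mathcal E_k\le C\theta^k\mathcal I/\delta$ holds for all $k\ge1$ simultaneously.

In particular, let $\kappa=\max\{1,L/\mu_F\}$, $\hmu=\mu_F$ and $\tau=c_1\kappa^{-7/10}$. Then,
for every regularizer $r$ and every dimension $d$,
\begin{equation}\label{eq:headline}
    \E\,[F(x_k)-F^\star]\le3C\bigl(1-c_1c_2\,\kappa^{-7/10}\bigr)^k\,(F(x_0)-F^\star).
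\end{equation}
In the choice of $\tau$ and in~\eqref{eq:headline}, one may replace $\kappa^{-7/10}$ by
$d^{-1/6}(\kappa\log(e\kappa))^{-2/3}$ if $r$ is separable, and by $\kappa^{-2/3}$ if $r=0$.
\end{theorem}

\begin{proof}
We work in the normalized setting. The function $\cL$ depends on $x^\star$ only through two
squared distances. Its minimum over the closed set $X^\star$ is therefore attained, and we denote
it by $\cL^{\min}$. Applying~\eqref{eq:decrease} with a point $x^\star$ that is optimal for the
current state gives
\[
    \E(\cL^{\min})^+\le\cL^{\min}-\frac{\omega\tau}2D .
\]
After normalization, quadratic growth reads
$\dist(x,X^\star)^2\le(2\hmu/\mu_F)F(x)$, and $F(x)\le D$. The upper bound in~\eqref{eq:compare}
then gives $\cL^{\min}\lesssim\max\{1,\hmu/\mu_F\}\,D$. Since $t_k$ is independent of the state
$(x_k,v_k,s_k)$, there is an absolute constant $c_2\in(0,1]$ for which
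\[
    \E\bigl[\cL^{\min}_{k+1}\,\big|\,t_1,\ldots,t_{k-1}\bigr]\le\theta\,\cL^{\min}_k,
    \qquad k\ge1 .
\]
Thus $\theta^{1-k}\cL^{\min}_k$ is a nonnegative supermartingale, and $\theta\ge3/4$. In terms of
the original problem, \eqref{eq:compare} and~\eqref{eq:init} give
$\mathcal E_k\lesssim\hmu\cL^{\min}_k$ and $\hmu\cL^{\min}_1\lesssim\mathcal I$. The bound in
expectation follows. The bound in probability follows from the maximal inequality for nonnegative
supermartingales. Finally, if $\hmu=\mu_F$, then $\ell=\kappa$, and quadratic growth gives
$\mathcal I\le3(F(x_0)-F^\star)$.
\end{proof}

\begin{remark}[Role of $\hmu$]
The condition $\hmu\ge L$ of~\cite{WEL} is replaced by an upper bound on the mean step, which can
be met for every $\hmu>0$. For $\hmu\ge L$ we have $\ell=1$, the mean step can be an absolute
constant, and we recover in expectation the order of the rate in~\cite{WEL}. The improvement comes
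from $\hmu=\mu_F$. This is the natural choice for which the Lyapunov argument of~\cite{WEL} does
not close.
\end{remark}

\begin{remark}[On the rate]
The exponent $7/10$ comes from one trade-off. The term $\eta P$ creates an error of order
$\eta h$ in~\eqref{eq:res1}, and it reduces $M$ to an error of order $h^6/\eta$. The two balance
at $\eta=h^{5/2}$. We have not tried to optimize the absolute constants, so the theorem identifies
an order of convergence and does not recommend a numerical value of $\tau$.
\end{remark}

\subsection{Convex case: a staged method}

Theorem~\ref{thm:main} allows the strong convexity to lie in $r$, and~\eqref{eq:headline} reduces
the objective gap by a fixed factor. The reduction of~\cite{AZH} therefore applies, and we include
its short proof. For $j\ge0$, let
\[
    \mu_j:=2^{-j}L,\qquad r_j:=r+\frac{\mu_j}2\norm{\cdot-x_0}^2,\qquad F_j:=f+r_j .
\]
A proximal step for $r_j$ costs one proximal step for $r$, since
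\[
    \prox_{\lambda r_j}(z)=\prox_{\frac{\lambda}{1+\lambda\mu_j}r}
    \Bigl(\frac{z+\lambda\mu_jx_0}{1+\lambda\mu_j}\Bigr).
\]
Set $y_0:=x_0\in\dom r$. Stage $j$ runs Algorithm~\ref{alg} on $f+r_j$ from $y_j$, with fresh
random steps, $\hmu=\mu_j$ and $\tau=c_12^{-7j/10}$. It stops after
$n_j:=\lceil C_12^{7j/10}\rceil$ iterations, and its last $x$-iterate is $y_{j+1}$. The procedure
needs only $L$.

\begin{theorem}[Convex case]\label{thm:convex}
Suppose that Assumption~\ref{ass:convex} holds, and let $C_1$ be a sufficiently large absolute
constant. Let $\widehat y_k$ be the most recent point $y_j$ available after $k\ge1$ iterations in
total. Then
\[
    \E\,[F(\widehat y_k)-F^\star]
    \le C\left(\frac{L\dist(x_0,X^\star)^2}{k^{10/7}}+\frac{F(x_0)-F^\star}{k^{20/7}}\right).
\]
\end{theorem}

\begin{proof}
Let $R:=\dist(x_0,X^\star)$ and $F_j^\star:=\min F_j$, so that $F_j^\star\le F^\star+\mu_jR^2/2$.
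The function $F_j$ is $\mu_j$-strongly convex, and $L/\mu_j=2^j$. For large enough $C_1$,
\eqref{eq:headline} gives
\[
    \E\bigl[F_j(y_{j+1})-F_j^\star\,\big|\,y_j\bigr]\le\tfrac14\bigl(F_j(y_j)-F_j^\star\bigr).
\]
Put $e_j:=\E F_j(y_j)-F^\star$. Since $F_{j+1}\le F_j$, we obtain
$e_{j+1}\le\frac14e_j+\frac38\mu_jR^2$. By induction,
\[
    \E F(y_j)-F^\star\le e_j\le4^{-j}(F(x_0)-F^\star)+\tfrac32\,2^{-j}LR^2 .
\]
The index $j$ of $\widehat y_k$ is deterministic and satisfies
$k<n_0+\cdots+n_j\lesssim2^{7j/10}$. Hence $2^{-j}\lesssim k^{-10/7}$.
\end{proof}

\section{A quadratic test problem}\label{sec:lower}

Random steps have a cost, because their fluctuations feed energy into the directions of high
curvature. On a quadratic this effect can be computed exactly, for any step distribution with a
density.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $0<\mu\le L$ and $\hmu>0$. Apply~\eqref{eq:iteration} with $r=0$,
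$f(x)=\frac12x^\top\mathrm{diag}(\mu,L)\,x$ and $x_0=v_0=(1,1)$. Let $a_0\in(0,1)$ be fixed, and
let $a_1,a_2,\ldots$ be independent copies of a variable $a$ with a density on $(0,1)$. Put
\[
    m_j:=\E a^j,\qquad\rho:=\frac{m_2}{m_1},\qquad\nu:=\frac{\E[a^2(a-\rho)^2]}{m_1^4}>0 .
\]
If $\E[\norm{x_k}^2+\norm{v_k}^2]=O(\theta^k)$ for some $\theta\in(0,1)$, then
\[
    1-\theta\le4\,(4/\nu)^{1/3}\,(\mu/L)^{2/3}.
\]
In particular, for Algorithm~\ref{alg} with any $\hmu>0$ and any $\tau\in(0,1]$, one has
$1-\theta\le C(\mu/L)^{2/3}$ with an absolute constant $C$.
\end{proposition}

\begin{proof}
The two coordinates evolve separately. In a coordinate of curvature $\lambda\hmu$, the pair
$(x,u)=(x,v-x)$ is multiplied at each iteration by
\[
    A(a)=\begin{pmatrix}1&a\\-\lambda a&b-\lambda a^2\end{pmatrix},\qquad
    b=b(a):=(1-a)^2=\det A(a).
\]
Let $\Pi_k:=A(a_k)\cdots A(a_1)$, and fix $\vartheta\in(\theta,1)$.

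\emph{Step 1: the decay holds from every initial vector.} Let $V$ be the subspace of all
$y\in\R^2$ with $\sum_k\vartheta^{-k}\E\norm{\Pi_ky}^2<\infty$. It contains the nonzero vector
$y=(y_1,y_2)$ reached after the first iteration. By Tonelli's theorem, $A(a)y\in V$ almost surely.
If $V$ were a line, the polynomial
\[
    \det[\,y,\ A(a)y\,]=-a\,(\lambda y_1^2+2y_1y_2+y_2^2)+a^2(1-\lambda)y_1y_2
\]
would vanish identically. For $\lambda\ne1$, this forces $y=0$. For $\lambda=1$, it forces
$y_1+y_2=0$, whereas $y_1+y_2=1-a_0$. Hence $V=\R^2$, and $\E\norm{\Pi_k}^2=O(\vartheta^k)$.

\emph{Step 2: the coordinate with $\lambda=\mu/\hmu$.} Since
$(\E b)^k=\E\det\Pi_k\le\E\norm{\Pi_k}^2$, we have $\vartheta\ge\E b\ge1-2m_1$. Since
$\E\Pi_k=(\E A)^k$, the eigenvalues of $\E A$ have modulus at most $\sqrt\vartheta$. The matrix
$I-\E A$ has determinant $\lambda m_1^2$ and trace $2m_1-m_2+\lambda m_2\ge m_1$. One of its
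eigenvalues thus has modulus at least $m_1/2$, and the other has modulus at most $2\lambda m_1$.
It follows that $1-\vartheta\le2(1-\sqrt\vartheta)\le4\lambda m_1$. Letting
$\vartheta\downarrow\theta$ in both bounds, we obtain
\begin{equation}\label{eq:slow}
    1-\theta\le4m_1\min\{1,\mu/\hmu\}\le4m_1(\mu/\hmu)^{2/3}.
\end{equation}

\emph{Step 3: the coordinate with $\lambda=L/\hmu$.} Start the random recursion at $(x,u)=(0,1)$.
Let $X,Y,Z$ be the sums of $\E x^2$, $\E[xu]$ and $\E u^2$ over all times, including the initial
one. They are finite by Step~1, and $Z\ge1$. Summing the recursions for the second moments gives
\begin{align*}
    0&=2m_1Y+m_2Z,\\
    Y&=-\lambda m_1X+(\E b-2\lambda m_2)Y+(\E[ab]-\lambda m_3)Z,\\
    Z-1&=\lambda^2m_2X-2\lambda(\E[ab]-\lambda m_3)Y+\E[(b-\lambda a^2)^2]\,Z .
\end{align*}
We add $\lambda\rho$ times the second equation to the third, which eliminates $X$, and we
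substitute $Y=-\rho Z/2$ from the first. This yields
\[
    1-\frac1Z=\E b^2+\lambda\Bigl(\frac{\rho^2}2(1-\E b)+2\,\E[ab(\rho-a)]\Bigr)
    +\lambda^2\,\E[a^2(a-\rho)^2].
\]
The coefficient of $\lambda$ is nonnegative. Indeed, $\E[a(\rho-a)]=0$ and $b$ is decreasing on
$(0,1)$, so $\E[ab(\rho-a)]=\E[a(\rho-a)(b(a)-b(\rho))]\ge0$. Therefore
\[
    \lambda^2\nu m_1^4\le1-\E(1-a)^4\le4m_1,
    \qquad\text{that is,}\qquad m_1\le(4/\nu)^{1/3}(\hmu/L)^{2/3}.
\]
Together with~\eqref{eq:slow}, this proves the first claim.

In Algorithm~\ref{alg}, $a=1-e^{-\tau\xi}$ with $\xi$ exponential of mean one. By dominated
convergence, $\nu$ is a continuous positive function of $\tau\in(0,1]$, and it tends to
$\E[\xi^2(\xi-2)^2]=8$ as $\tau\to0$. It is thus bounded below by a positive absolute constant.
\end{proof}

For Algorithm~\ref{alg} with $\tau\le1$ and $d\ge2$, the rate of Theorem~\ref{thm:main} in case
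(Z) therefore has the best possible order. The zero regularizer is separable, so the same holds in
case (S) for fixed $d$, up to the factor $\log^{2/3}(e\kappa)$.

\section{Conclusion}\label{sec:conclusion}

With constant parameters, Prox-NAG-GS cannot improve on the order of the proximal-gradient method
in the worst case. We have shown that exponential time steps lower its complexity from
$\kappa\log(1/\varepsilon)$ to $\kappa^{7/10}\log(1/\varepsilon)$, for every convex regularizer
and with the same update rules. The result also removes the condition $\hmu\ge L$ and replaces
strong convexity of $f$ by quadratic growth of $F$. In exchange, the guarantees hold in
expectation and with high probability, and not for every sequence of steps.

Three questions are left open. For general $r$, the best dimension-free exponent of
Algorithm~\ref{alg} lies between $2/3$ and $7/10$, and we do not know its value. We also do not
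know whether a deterministic sequence $a_k$ can achieve a comparable rate on composite problems.
Finally, a decreasing damping $\gamma_k$ might give the convex rate $O(k^{-10/7})$ without stages.

\end{document}
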